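\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}

\title{Age-Minimal Renewal Policies with Bounded Epochs under Incremental Battery Recharges:\\ Sharp Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor harvests energy in single units, at the times of a unit-rate Poisson process, and stores it in a battery of size $B$. Each status update costs one unit and is delivered instantly and without error. The average {\it age of information} is known to be minimized by a {\it renewal} policy, which restarts whenever an update leaves $k$ units in the battery, for any fixed $k$. An {\it epoch} between two restarts can, however, contain arbitrarily many updates. This paper determines the cost of allowing at most $M$ updates per epoch. As $\min\{B,M\}\to\infty$, the minimum excess of the age over its infinite-battery value $1/2$ is shown to be asymptotic, uniformly in $k$, to the root of an explicit theta-function equation. The lower bound covers randomized and history-dependent online policies. Optimized over $B$ and $k$, the excess is $(0.854\ldots+o(1))/M$. For $k=0$ and $k=B-1$ it is asymptotic to $\pi^2/(2B^2)+\log(\min\{B,\sqrt M\})/M$. The choice of renewal state therefore matters: as $B\to\infty$, the excess can be kept within a constant factor of its unconstrained minimum if and only if $M=\Omega(B^2)$ for a half-full renewal state, and if and only if $M=\Omega(B^2\log B)$ for the two extreme states.
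\end{abstract}

\section{Introduction}

A sensor that runs on harvested energy reports to a destination, and tries to keep the {\it age of information}, the time since its last report, small on average. Energy comes in single units at Poisson times, and the battery holds $B$ of them. Arafa, Yang, Ulukus and Poor \cite{ibr} showed that nothing is lost by using a {\it renewal} policy, one that forgets its past whenever an update leaves exactly $k$ units in the battery. The level $k$ can be chosen freely, and the stretch between two such updates is called an {\it epoch}. We ask how far this structural result can be strengthened: can the epochs be made short?

The question arises from a difference between two recharge models. If every arrival fills the battery \cite{rbr}, then for $k=B-1$ an epoch has at most $B$ updates, and this is the stated reason for that choice of $k$ in \cite{jour}. With incremental recharges there is no such bound. Already for $B=2$, the analysis in \cite{ibr} sums over infinitely many ways of completing an epoch. That paper closes by pointing to the combinatorial difficulty of larger batteries, and by asking for renewal-type policies that are provably near optimal. Policies with at most $M$ updates per epoch are natural candidates. Their epochs have finitely many patterns of battery levels, and designing one is a finite-horizon problem. They also describe a sensor whose battery must be brought to a prescribed level regularly, for instance to recalibrate its charge gauge.

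Age minimization with harvested energy goes back to \cite{yates,bcu}. For the present model, \cite{wu,bu} show that the minimum age is $1/2$ with an infinite battery, and treat $B=1$. Reference \cite{wu} also gives a policy whose age exceeds $1/2$ by $O(\log^2B/B^2)$. The case $B=2$ is solved in \cite{ibr}. Energy-dependent threshold policies were then proved optimal for every $B$ in \cite{jour} and \cite{bsum}. These works place no limit on the number of updates in an epoch, and we know of no earlier result on what such a limit costs.

We borrow three ideas from the study of Brownian motion. The first is the logarithmic transformation between quadratic control costs and exit probabilities \cite{fleming}. The second is the cotangent drift that keeps a Brownian motion in an interval with the least energy \cite{ls}; the constant $\pi^2/2$ below comes from that problem. The third is the constant $\kappa=0.854\ldots$, which gives the decay rate of the probability that a Brownian motion has no long excursion \cite{cer,gms}.

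In this work, we find the minimum excess age under a limit of $M$ updates per epoch, up to a factor $1+o(1)$ as $\min\{B,M\}\to\infty$. The result holds for every renewal state and every relative growth of $B$ and $M$. No battery size and no renewal state gives an excess below $(\kappa-o(1))/M$, and this bound is attained. We also find how long the epochs must be for an order-optimal excess. If $d=\min\{k+1,B-k\}$, the answer is of order $B^2(1+\log(B/d))$. The empty-battery renewal state used in \cite{ibr} thus needs longer epochs than the half-full one, by a factor of order $\log B$.

\section{System Model and Problem Formulation}

We use the model of \cite{ibr}. Energy units arrive according to a Poisson process of rate $1$, and a unit that finds the battery full is lost. An update uses one unit and resets the age to zero. Let $0=s_0\leq s_1\leq\cdots$ be the update times, all finite, and let $x_i=s_i-s_{i-1}$. Let $A_i$ be the number of arrivals in $(s_{i-1},s_i]$, and $o_i$ the number of them that are lost. The number $e_i$ of units left after the $i$th update satisfies
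\begin{align}
e_i&=e_{i-1}+A_i-o_i-1\geq0, \label{eq_batt}\\
o_i&=(e_{i-1}+A_i-B)^+.
\end{align}
A unit may be used at the instant it arrives, and $x_i=0$ is allowed. A policy is {\it online} if the $s_i$ are stopping times of a filtration with respect to which the arrivals are a unit-rate Poisson process. This permits randomization and arbitrary dependence on the past.

The age $a(t)$ is the time from the latest update to $t$. The system is in state $(k,0)$ when an update has just left $k$ units, $0\leq k\leq B-1$. We start it in this state, which an empty battery can reach with a single update.

\begin{definition}[Bounded Epoch Policy]
A $(k,M)$-policy is an online policy with $e_0=k$ such that, almost surely, among any $M$ consecutive updates at least one has $e_i=k$.
\end{definition}

Such policies exist for every $M\geq1$, since the sensor can update at each arrival. We study the minimum {\it excess age}
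\begin{align}
\Delta(B,k,M)\triangleq\inf\,\limsup_{T\to\infty}\frac1T\,\E\int_0^Ta(t)\,dt-\frac12,
\end{align}
where the infimum is over $(k,M)$-policies. The value $M=\infty$ means that there is no constraint. Thus $\frac12+\Delta^*(B)$, with $\Delta^*(B)\triangleq\Delta(B,0,\infty)$, is the optimal age studied in \cite{ibr,jour,bsum}. Note that $\Delta$ is nonincreasing in $M$, that $\Delta\geq\Delta^*(B)$, and that $\Delta^*$ is nonincreasing in $B$.

Logarithms are natural. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. Constants $C$ and $C_\eta$ may change from line to line.

\section{Minimum Age with Bounded Epochs}

For $0<\ell<\infty$ and $t>0$, let
\begin{align} \label{eq_theta}
\vartheta_\ell(t)\triangleq\sqrt{\frac{2}{\pi t}}\sum_{j\in\mathbb Z}e^{-2j^2\ell^2/t}
=\frac1\ell\sum_{n\in\mathbb Z}e^{-n^2\pi^2t/(2\ell^2)},
\end{align}
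where the equality is Poisson summation, and let $\vartheta_\infty(t)\triangleq\sqrt{2/(\pi t)}$. Given $\ell_1,\ell_2\in(0,\infty]$, put $\vartheta=\vartheta_{\ell_1}+\vartheta_{\ell_2}$ and
\begin{align}
D(\gamma,t)&\triangleq\gamma\int_0^te^{\gamma s}\vartheta(s)\,ds-e^{\gamma t}\vartheta(t) \label{eq_D}\\
&=\gamma\int_0^te^{\gamma s}\left(\vartheta(s)-\vartheta(t)\right)ds-\vartheta(t). \nonumber
\end{align}
Since $\vartheta$ is strictly decreasing, $D$ increases in $t$, and it increases strictly from $-\vartheta(t)$ to $\infty$ as $\gamma$ runs over $[0,\infty)$. We define $\Gamma(\ell_1,\ell_2,t)$ as the unique $\gamma>0$ with $D(\gamma,t)=0$.

By dominated convergence, $D$ is jointly continuous in all its parameters. Hence $\Gamma$ is continuous on $(0,\infty]^2\times(0,\infty)$. It scales as $\Gamma(c\ell_1,c\ell_2,c^2t)=\Gamma(\ell_1,\ell_2,t)/c^2$. Expanding (\ref{eq_D}) in powers of $\gamma$ gives $\Gamma(\infty,\infty,t)=\kappa/t$, where
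\begin{align}
\sum_{n=1}^\infty\frac{\kappa^n}{n!\,(2n-1)}=1,\qquad\kappa=0.854\ldots
\end{align}
Our main result is the following.

\begin{theorem} \label{thm_main}
As $\min\{B,M\}\to\infty$, uniformly in $0\leq k\leq B-1$,
\begin{align}
\Delta(B,k,M)\sim\Gamma(k+1,B-k,M).
\end{align}
\end{theorem}

It combines two regimes, which are proved in Section~\ref{sec_analysis}. To state them, let
\begin{align}
d&\triangleq\min\{k+1,B-k\}, & w&\triangleq\min\{B,\sqrt M\},\\
\Lambda&\triangleq\left(\log\frac wd\right)^+, & Q&\triangleq\frac{\pi^2}{2B^2}+\frac\Lambda M.
\end{align}

\begin{theorem} \label{thm_int}
Let $M\to\infty$, $(k+1)/\sqrt M\to\alpha$ and $(B-k)/\sqrt M\to\beta$, with $\alpha,\beta\in(0,\infty]$. Then $M\Delta(B,k,M)\to\Gamma(\alpha,\beta,1)$.
\end{theorem}

\begin{theorem} \label{thm_bdy}
Let $\min\{B,M\}\to\infty$ and $MQ\to\infty$. Then $\Delta(B,k,M)\sim Q$.
\end{theorem}

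The proof of Theorem~\ref{thm_bdy} also supplies the unconstrained benchmark, which is the counterpart of the result of \cite{ls}:
\begin{align} \label{eq_bench}
\Delta^*(B)\sim\frac{\pi^2}{2B^2},\qquad B\to\infty.
\end{align}

\medskip\noindent{\bf Proof of Theorem~\ref{thm_main}:}
It is enough to show that any sequence of triples with $\min\{B,M\}\to\infty$ has a subsequence on which $\Delta\sim\Gamma$. If $MQ$ is bounded, then $B=\Omega(\sqrt M)$ and $d=\Omega(\sqrt M)$. Theorem~\ref{thm_int} then applies on a subsequence, and the claim follows from the scaling and continuity of $\Gamma$.

Otherwise we may assume $MQ\to\infty$, and by Theorem~\ref{thm_bdy} we need to show $\Gamma\sim Q$. Fix a triple. For an integer $c\geq1$, define a dilated triple by $k'+1=c(k+1)$, $B'-k'=c(B-k)$ and $M'=c^2M$. As $c\to\infty$, Theorem~\ref{thm_int} gives $M'\Delta'\to M\Gamma(k+1,B-k,M)$. Also $M'Q'\to M\tilde Q$, where $\tilde Q$ is $Q$ with the same $d$ and with $B+1$ in place of $B$. Along our sequence, $\tilde Q\sim Q$. If $c$ grows fast enough along the sequence, we therefore have $M'\Delta'\sim M\Gamma$ and $M'Q'\sim MQ\to\infty$. Theorem~\ref{thm_bdy} for the dilated triples gives $\Delta'\sim Q'$, so $\Gamma\sim Q$. \mbox{$\blacksquare$}\medskip

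\begin{corollary} \label{cor}
\begin{enumerate}
\item As $M\to\infty$, $\inf_{B,k}\Delta(B,k,M)\sim\kappa/M$.
\item If $k\in\{0,B-1\}$ and $\min\{B,M\}\to\infty$, then
\begin{align}
\Delta(B,k,M)\sim\frac{\pi^2}{2B^2}+\frac{\log\min\{B,\sqrt M\}}{M}.
\end{align}
\item Let $B\to\infty$, with $k$ and $M$ depending on $B$. Then $\Delta(B,k,M)=O(\Delta^*(B))$ if and only if $M=\Omega\left(B^2(1+\log(B/d))\right)$.
\end{enumerate}
\end{corollary}

\begin{Proof}
In part 1, the upper bound is Theorem~\ref{thm_int} with $\alpha=\beta=\infty$. For the lower bound, if $B$ stays bounded, then $\Delta$ is bounded away from zero by (\ref{eq_bench}) and monotonicity. If $B\to\infty$, use Theorem~\ref{thm_main} and the inequality $\Gamma\geq\kappa/M$, which is shown after (\ref{eq_slope}).

Part 2 is Theorem~\ref{thm_bdy} with $d=1$.

In part 3, both conditions imply $M=\Omega(B^2)$; for the first, use part 1, monotonicity in $M$ and (\ref{eq_bench}). Hence $w\asymp B$. Theorems~\ref{thm_int} and~\ref{thm_bdy}, applied on subsequences, give $M\Delta\asymp1+MQ$. Thus $\Delta\asymp B^{-2}+(1+\log(B/d))/M$, and the claim follows from (\ref{eq_bench}).
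\end{Proof}

\section{Renewal State Analysis} \label{sec_analysis}

\subsection{Reduction to a Cost per Update}

A {\it cycle} is an online rule that starts in $(k,0)$ and stops in $(k,0)$ after $N$ updates, $1\leq N\leq M$, and whose duration $L$ has $\E[L^2]<\infty$. It may pass through $(k,0)$ on the way. Define
\begin{align}
c_i\triangleq\frac{(x_i-1)^2+o_i}{2},\quad
\cC\triangleq\sum_{i=1}^Nc_i,\quad
\delta\triangleq\inf_{\text{cycles}}\frac{\E[\cC]}{\E[N]}.
\end{align}
We call $c_i$ the {\it cost} of update $i$. The next three lemmas are proved in the Appendix.

\begin{lemma} \label{lem_red}
For $1\leq M\leq\infty$, we have $\delta/(1+2\delta)\leq\Delta\leq\delta$.
\end{lemma}

It therefore suffices to prove Theorems~\ref{thm_int} and~\ref{thm_bdy} for $\delta$. Our lower bounds use bounded potentials $V_i$ with $V_N=V_0$. If, before the cycle stops,
\begin{align} \label{eq_pot}
\E[c_i+V_i-V_{i-1}\mid\text{past up to }s_{i-1}]\geq\lambda,
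\end{align}
then summing over $i\leq N$ gives $\E[\cC]\geq\lambda\E[N]$. The sensor can react to arrivals while it waits, so the increments of $e_i$ need not have a Poisson law. The next lemma bounds what it gains by doing so.

\begin{lemma} \label{lem_step}
There are absolute constants $K_0,C_0>0$ with the following property. Let an update leave $e$ units. Let the next update be timed by any online rule with a square-integrable wait, have cost $c$, and leave $e'$ units. Let $h:\mathbb R\to\mathbb R$ be $\frac12$-Lipschitz, and suppose that for all $\xi\in\mathbb R$,
\begin{align} \label{eq_taylor}
h(e+\xi)\geq h(e)+p\xi+\frac q2\xi^2-K\min\left\{\xi^2,\frac{|\xi|^3}{\rho}\right\},
\end{align}
where $\rho\geq1$ and $\max\{p^2,|q|\}\leq K\leq K_0$. Then
\begin{align}
\E[c+h(e')]-h(e)\geq\frac{q-p^2}{2}-C_0K\left(\sqrt K+\frac1\rho\right).
\end{align}
\end{lemma}

Our upper bounds need a cheap way to reach $(k,0)$ by a deadline with probability one. We confine the battery level to a window, and then slide the window across $k$.

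\begin{lemma} \label{lem_ret}
For each $\eta\in(0,1)$ there is a $C_\eta$ with the following property. Let an update leave $e$ units. Let $(l,l+w)\subseteq(-1,B)$ be a window of any length $w\geq C_\eta$ such that $e,k\in[l+1,l+w-1]$, and let $r_0$ be the distance from $e$ to the nearer end of the window. Let $n_1\geq0$ and $n_2\geq C_\eta w$ be integers. Then some online rule with square-integrable waits stops in $(k,0)$ after at least $n_1$ and at most $n_1+n_2$ updates, at an expected total cost of at most
\begin{align} \label{eq_ret}
(1+\eta)\left(\frac{\pi^2(n_1+n_2)}{2w^2}+\log\frac w{r_0}\right)+C_\eta\left(1+\frac{w^2}{n_2}\right).
\end{align}
\end{lemma}

\subsection{Interior States: Proof of Theorem~\ref{thm_int}}

Let $W$ be a standard Brownian motion started at $y\in[0,\ell]$, and let $\tau$ be its exit time from $(0,\ell)$. For $\gamma>0$, put
\begin{align}
f_\ell(y,t)\triangleq\E_y\left[e^{\gamma\tau};\ \tau\leq t,\ W_\tau=0\right].
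\end{align}
By the method of images \cite[Sec.~2.8]{ks}, the function $F(y,t)=\mathbb P_y(\tau\leq t,W_\tau=0)$ satisfies $F_t=\frac12F_{yy}$ and
\begin{align*}
F_y(y,t)=-\sqrt{\frac2{\pi t}}\sum_{j\in\mathbb Z}e^{-(y+2j\ell)^2/(2t)},
\end{align*}
with only the term $j=0$ if $\ell=\infty$. Integration by parts gives $f_\ell=e^{\gamma t}F-\gamma\int_0^te^{\gamma s}F(y,s)\,ds$. It follows that $f_\ell$ solves
\begin{align} \label{eq_heat}
f_t=\tfrac12f_{yy}+\gamma f,
\end{align}
with $f_\ell(0,t)=1$ and, for finite $\ell$, $f_\ell(\ell,t)=0$. Its derivatives of every order are bounded when $t$ ranges over a compact subset of $(0,\infty)$. Moreover,
\begin{align} \label{eq_slope}
\partial_yf_{\ell_1}(0,t)+\partial_yf_{\ell_2}(0,t)=D(\gamma,t).
\end{align}
Since $f_\ell\leq f_\infty$, with equality at $y=0$, (\ref{eq_slope}) shows that $D$ is largest when $\ell_1=\ell_2=\infty$. Hence $\Gamma(\ell_1,\ell_2,t)\geq\kappa/t$.

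We write $\mathcal LH\triangleq-H_t+\frac12(H_{yy}-H_y^2)$, and use the identity
\begin{align} \label{eq_log}
\mathcal L(-\log u)=\frac{u_t-\frac12u_{yy}}{u}.
\end{align}
The scaled battery level is $y_i\triangleq(e_i-k)/\sqrt M$.

\medskip\noindent{\it Lower bound.}
Fix $0<\gamma<\Gamma(\alpha,\beta,1)$. By continuity, choose $\alpha'>\alpha$, $\beta'>\beta$ and $\eta>0$ with $\gamma<\Gamma(\alpha',\beta',1+\eta)$; an infinite $\alpha$ or $\beta$ is left unchanged. For $t\in[\eta,1+\eta]$, let $f(y,t)$ equal $f_{\beta'}(y,t)$ on $[0,\beta']$, equal $f_{\alpha'}(-y,t)$ on $[-\alpha',0]$, and vanish elsewhere.

By (\ref{eq_slope}), the jump of $f_y$ at $y=0$ is $D(\gamma,t)\leq D(\gamma,1+\eta)<0$. Hence $f_t\geq\frac12f_{yy}+\gamma f$ on $(-\alpha',\beta')$ in the sense of distributions. Let $\phi_\epsilon$ be a smooth probability density supported in $[-\epsilon,\epsilon]$, and put
\begin{align*}
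u=f*\phi_\epsilon+\epsilon e^{\gamma t},\qquad H(y,t)=\log\frac{u(0,t)}{u(y,t)},
\end{align*}
with the convolution taken in $y$. Then $H$ and all its derivatives are bounded on $\mathbb R\times[\eta,1+\eta]$, and $H(0,t)=0$.

The functions $f$ and $f_t$ are Lipschitz in $y$, and equal $1$ and $0$ at $y=0$. Thus $u_t(0,t)/u(0,t)=O(\epsilon)$. By (\ref{eq_log}),
\begin{align} \label{eq_sub}
\mathcal LH\geq\gamma-C\epsilon\quad\text{for }-\alpha'+\epsilon<y<\beta'-\epsilon,
\end{align}
where $C$ does not depend on $\epsilon$. For small $\epsilon$ and large $M$, this range contains every possible $y_i$.

Take any cycle, and set $t_i=1+\eta-i/M$ and $V_i=H(y_i,t_i)$, so that $V_0=V_N=0$. By Taylor's theorem, $h(e)=H((e-k)/\sqrt M,t_i)$ meets the conditions of Lemma~\ref{lem_step} for large $M$, with $p=H_y/\sqrt M$, $q=H_{yy}/M$, $K=O(1/M)$ and $\rho=\sqrt M$. Changing $t_{i-1}$ to $t_i$ contributes $-H_t/M+O(M^{-2})$. Hence (\ref{eq_pot}) holds with $\lambda=(\gamma-C\epsilon)/M-O(M^{-3/2})$. Letting $M\to\infty$, then $\epsilon\to0$, and then $\gamma\uparrow\Gamma(\alpha,\beta,1)$ gives $\liminf M\delta\geq\Gamma(\alpha,\beta,1)$.

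\medskip\noindent{\it Upper bound.}
Fix $\gamma>\Gamma(\alpha,\beta,1)$. Choose finite numbers $0<\alpha'<\alpha''<\alpha$ and $0<\beta'<\beta''<\beta$, and $\eta\in(0,1)$, such that $\gamma>\Gamma(\alpha',\beta',1-\eta)$. Apply Lemma~\ref{lem_ret} to the window $(k-\alpha''\sqrt M,k+\beta''\sqrt M)$, with $n_1=0$ and $n_2=\lfloor\eta M/2\rfloor$. It gives a constant $J>0$ such that, for large $M$, the sensor can go from any scaled level in $[-\alpha'-o(1),\beta'+o(1)]$ to $(k,0)$ within $\eta M/2$ updates, at expected cost at most $J$. We call this the {\it forced return}.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\eta/4]$ and $\chi=1$ on $[\eta/2,\infty)$. Put
\begin{align*}
g_\ell(y,t)&=\E_y\left[e^{\gamma\tau}\chi(t-\tau);\ W_\tau=0\right]\\
&=\int_0^t\chi'(s)f_\ell(y,t-s)\,ds.
\end{align*}
This function solves (\ref{eq_heat}), has boundary values $\chi(t)$ and $0$, and vanishes for $t\leq\eta/4$. It is therefore smooth on $[0,\ell]\times[0,1]$. Build $g$ from $g_{\alpha'}$ and $g_{\beta'}$ in the way $f$ was built above, and now let
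\begin{align*}
H=-\log\left(e^{-J}+(1-e^{-J})g\right),\qquad t_*=1-\eta/2.
\end{align*}
The function $H$ is Lipschitz, and has the following properties.
\begin{itemize}
\item[(a)] It is smooth on each of $[-\alpha',0]\times[0,1]$ and $[0,\beta']\times[0,1]$. There $\mathcal LH\leq\gamma$, by (\ref{eq_log}).
\item[(b)] $H(0,t)\geq0$, and $H=J$ if $y\notin(-\alpha',\beta')$ or $t\leq\eta/4$.
\item[(c)] $H(y,t_*)=-\sigma_+y^+-\sigma_-y^-+O(y^2)$ with $\sigma_++\sigma_->0$. Indeed, by (\ref{eq_slope}) this sum is $(1-e^{-J})\int\chi'(s)D(\gamma,t_*-s)\,ds$, and $D(\gamma,t_*-s)\geq D(\gamma,1-\eta)>0$ for $s\leq\eta/2$.
\end{itemize}

Let $m=\lceil M^{1/3}\rceil$ and $t_i=t_*-(i-m)/M$. The cycle has three phases.
\begin{enumerate}
\item Send $m$ updates, each after a wait of $1$.
\item For $i\geq m$, as long as $y_i\in(-\alpha',\beta')\setminus\{0\}$ and $t_i>\eta/4$, use the wait $x_{i+1}=1-H_y(y_i,t_i)/\sqrt M$. Let $\nu$ be the first $i\geq m$ at which this condition fails.
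\item Stop if $y_\nu=0$. Otherwise make a forced return.
\end{enumerate}
In phases 1 and 2, a wait is cut short at its $\lceil\log M\rceil$th arrival if that comes first. For large $M$ the planned waits are at most $2$, so this changes each one-step moment used below by $O(M^{-10})$. It also ensures that $|y_i|=o(1)$ for $i\leq m$, and that $y_i\in[-\alpha'-o(1),\beta'+o(1)]$ for $i\leq\nu$. Hence these updates are feasible and lose no energy. Since $\nu\leq m+1+(1-3\eta/4)M$, we have $N\leq M$ for large $M$.

Consider a step of phase 2. Its increment $Z=e_{i+1}-e_i$ has $\E[Z]=-H_y/\sqrt M+O(M^{-10})$, $\E[Z^2]=1+O(M^{-1/2})$ and $\E|Z|^3=O(1)$. Let $\tilde H$ be a smooth extension, with bounded derivatives, of the piece of $H$ that contains $y_i$. By Taylor's theorem and (a), given the past,
\begin{align*}
&\E[c_{i+1}+\tilde H(y_{i+1},t_{i+1})]-H(y_i,t_i)\\
&\qquad=\frac{\mathcal LH}{M}+O(M^{-3/2})\leq\frac\gamma M+O(M^{-3/2}).
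\end{align*}
The values of $\tilde H$ and $H$ differ only if the step leaves that piece, and then by $O(\log M/\sqrt M)$. This happens at most twice. Indeed, the level falls by at most one per update, so it can jump over $k$ only once, upwards, and it leaves $(-\alpha',\beta')$ only at step $\nu$.

By (b), $H(y_\nu,t_\nu)$ covers the expected cost of phase 3. The expected cost of phase 1 is $O(M^{-9})$. Summing,
\begin{align} \label{eq_ach}
\E[\cC]\leq\frac\gamma M\E[N]+\E[H(y_m,t_*)]+O\left(\frac{\log M}{\sqrt M}\right).
\end{align}
We have $\E[y_m^2]\sim m/M$, and the central limit theorem gives $\E[y_m^\pm]\sim\sqrt{m/(2\pi M)}$. By (c), $\E[H(y_m,t_*)]$ is negative and of order $M^{-1/3}$, which dominates the last term of (\ref{eq_ach}). Thus $\delta\leq\gamma/M$ for large $M$. Letting $\gamma\downarrow\Gamma(\alpha,\beta,1)$ completes the proof. \mbox{$\blacksquare$}

\subsection{Extreme States and Long Epochs: Proof of Theorem~\ref{thm_bdy}}

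The two terms of $Q$ have different sources. A long cycle pays $\Lambda$ once to move away from the end of the battery, and $\pi^2/(2B^2)$ per update to stay away from both ends. The lower bound shows that the two charges add, and that short cycles cannot avoid them.

\medskip\noindent{\it Upper bound.}
Use Lemma~\ref{lem_ret} with $e=k$, $w=\min\{B,\sqrt M\}$, $n_2=\lceil\eta M\rceil$ and $n_1=M-n_2$. Center the window at $k$ if $d\geq w/2$. Otherwise place it against the end of $(-1,B)$ nearer to $k$. Then $r_0=\min\{d,w/2\}$. We also have $w^2/n_2\leq1/\eta$, $n_2/w\to\infty$ and $M/w^2\leq M/B^2+1$. The resulting cycle has $N\geq(1-\eta)M-1$ and
\begin{align*}
\E[\cC]\leq(1+\eta)MQ+C_\eta.
\end{align*}
Since $MQ\to\infty$ and $\eta$ is arbitrary, $\limsup\delta/Q\leq1$.

\medskip\noindent{\it Lower bound.}
Passing to a subsequence, we may assume that $\Lambda\to\infty$ or that $\Lambda$ is bounded. Suppose first that $\Lambda\to\infty$.

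Measure the level from the end nearer to $k$: let $z=e+1$ if $d=k+1$, and $z=B-e$ otherwise. Then $z\in[1,B]$, and the renewal level is $z=d$. A reflection changes only the sign of $p$ in Lemma~\ref{lem_step}. Fix $\eta\in(0,1/4)$ and a large constant $b$, to be chosen. The constants $C_\eta$ below do not depend on $b$.

The potential has two parts. The first is $P(z)=\varphi(z/B)$, where $\varphi$ is a smooth function on $\mathbb R$ with bounded derivatives such that $\varphi(y)=-\log\cos((1-\eta)\pi(y-\frac12))$ on $[0,1]$. Then $|P^{(j)}|\leq C_\eta B^{-j}$ for $j=1,2,3$, and
\begin{align} \label{eq_P}
P''-(P')^2=(1-\eta)^2\pi^2/B^2\quad\text{on }[0,B].
\end{align}
For the second, put $s=w/\Lambda$, $\zeta=z+b$ and
\begin{align*}
G(z)=\log\frac{\zeta}{\zeta+s}-\log\frac{d+b}{d+b+s},\qquad z\geq-b/2.
\end{align*}
Continue $G$ along its tangent for $z<-b/2$. Then $G$ is concave, $0<G'\leq2/b$ and $G(d)=0$. For $z\in[1,B]$, let
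\begin{align*}
\Psi\triangleq-G''=\frac1{\zeta^2}-\frac1{(\zeta+s)^2}=\int_0^s\frac{2\,dt}{(\zeta+t)^3}\leq\frac1{b^2}.
\end{align*}
Since $\Psi=G'\cdot(1/\zeta+1/(\zeta+s))$, we have $(G')^2\leq\Psi$ and $G'\leq\zeta\Psi$. We need two more estimates, valid on $[1,B]$ for large $\Lambda$:
\begin{align}
G'/B&\leq\Lambda^{-1/3}\left(\Psi+B^{-2}\right), \label{eq_cross}\\
G/M&\geq(1-\eta)\Lambda/M-3\Psi/\Lambda. \label{eq_G}
\end{align}

For (\ref{eq_cross}), use $G'\leq\zeta\Psi$ if $\zeta\leq B\Lambda^{-1/3}$. Otherwise use $G'\leq s/\zeta^2$ and $s\leq B/\Lambda$.

For (\ref{eq_G}), note that $s/d=e^\Lambda/\Lambda\to\infty$, so eventually $d+b\leq s$. If $\zeta\geq s$, then
\begin{align*}
G\geq\log\frac{s}{2(d+b)}\geq\Lambda-\log(2(1+b)\Lambda)\geq(1-\eta)\Lambda.
\end{align*}
If $\zeta<s$, then $-G\leq\log(s/\zeta)\leq s^2/\zeta^2$ and $\Psi\geq3/(4\zeta^2)$. Hence
\begin{align*}
\Lambda-G\leq2\Lambda s^2/\zeta^2\leq3\Lambda s^2\Psi\leq3M\Psi/\Lambda,
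\end{align*}
where the last step uses $w^2\leq M$. This proves (\ref{eq_G}).

Now take any cycle, and define
\begin{align*}
\theta_i=1-\eta-(1-2\eta)\frac iM,\qquad V_i=P(z_i)-\theta_iG(z_i).
\end{align*}
Because $N\leq M$, we have $\theta_i\in[\eta,1-\eta]$ throughout the cycle. Also $V_0=V_N=P(d)$.

We check (\ref{eq_taylor}) for $h=P-\theta_iG$, with $\rho=b$. If $|\xi|\leq b/2$, the integral form of $\Psi$ gives $|G'''(z+\xi)|\leq48\Psi(z)/b$. The second-order Taylor remainder of $-G$ is then at least $-8\Psi|\xi|^3/b$. If $|\xi|>b/2$, that remainder is at least $-\Psi\xi^2/2$ by convexity. Thus, for $B\geq b$, (\ref{eq_taylor}) holds with
\begin{align*}
p=P'-\theta_iG',\quad q=P''+\theta_i\Psi,\quad K=8\Psi+C_\eta B^{-2}.
\end{align*}
The other conditions of Lemma~\ref{lem_step} hold when $b$ is large, and its error term is at most $C_\eta(\Psi+B^{-2})/b$. By (\ref{eq_P}), $(G')^2\leq\Psi$ and $\theta_i(1-\theta_i)\geq\eta/2$,
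\begin{align*}
\frac{q-p^2}2\geq\frac{(1-\eta)^2\pi^2}{2B^2}+\frac\eta4\Psi-C_\eta\frac{G'}B.
\end{align*}
Changing $\theta_{i-1}$ to $\theta_i$ adds $(1-2\eta)G(z_{i-1})/M$ to the potential. With (\ref{eq_cross}) and (\ref{eq_G}), the left side of (\ref{eq_pot}) is therefore at least
\begin{align*}
&\frac{(1-\eta)^2\pi^2}{2B^2}+(1-3\eta)\frac\Lambda M+\frac\eta4\Psi\\
&\qquad-C_\eta\left(b^{-1}+\Lambda^{-1/3}\right)\left(\Psi+B^{-2}\right).
\end{align*}
Choose $b$ with $C_\eta/b\leq\eta/8$. For large $\Lambda$, this expression is at least $(1-3\eta)Q$. Hence $\liminf\delta/Q\geq1$.

If $\Lambda$ is bounded, then $Q\sim\pi^2/(2B^2)$. The same argument with $V_i=P(z_i)$ gives $\delta\geq(1-3\eta)\pi^2/(2B^2)$ for large $B$, which completes the proof. This last bound does not use $N\leq M$, so it also holds for $M=\infty$. Together with $\Delta^*(B)\leq\Delta(B,0,B^3)$, it gives (\ref{eq_bench}). \mbox{$\blacksquare$}

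\subsection{Comparison to Other Policies}

We first compare with the unconstrained optimum. Let $B\to\infty$, $k=\lfloor B/2\rfloor$ and $M/B^2\to c\in(0,\infty)$. Insert the second series of (\ref{eq_theta}) into (\ref{eq_D}), and use the partial fraction expansion of the cotangent. By Theorem~\ref{thm_int}, $\Delta/\Delta^*(B)\to\mu^2$, where $\mu>0$ solves
\begin{align*}
\frac{\pi\mu}2\cot\frac{\pi\mu}2+\sum_{n=1}^\infty\frac{8n^2\,e^{-(4n^2-\mu^2)\pi^2c/2}}{4n^2-\mu^2}=0.
\end{align*}
The singularities at even $\mu$ are removable. For $c=1/2$, this gives $\mu^2\approx1.0013$. In the limit, epochs of at most $B^2/2$ updates thus raise the optimal excess by about $0.13\%$, and still improve on the order $\log^2B/B^2$ guaranteed in \cite{wu} with no limit on epochs. With the same $M$ and $k=0$, the ratio $\Delta/\Delta^*(B)$ instead grows like $(4/\pi^2)\log B$. The renewal states, which are interchangeable in \cite{ibr}, are far from interchangeable once epochs are bounded.

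We next compare with full recharges \cite{rbr,jour}, where $k=B-1$ and $M=B$ lose nothing. With incremental recharges, the same choice has excess asymptotic to $\log B/(2B)$. The best renewal state for $M=B$ has excess asymptotic to $\kappa/B$. Both exceed $\Delta^*(B)$ by a factor of order at least $B$.

\section{Conclusion and Future Directions}

For unit Poisson recharges, we have determined the first-order cost of bounding the number of updates in a renewal epoch, as the battery size and the bound both grow. The renewal structure of \cite{ibr} can be combined with bounded epochs at an order-optimal excess age. This requires order $B^2$ updates per epoch at a half-full renewal state, and order $B^2\log B$ at an extreme one.

Our results are asymptotic, and do not give the constrained optimum for a fixed small battery. We have also not shown that $\Gamma(\ell_1,\ell_2,t)$ is smallest at $\ell_1=\ell_2$ when $\ell_1+\ell_2$ is fixed. That would make the half-full state asymptotically best in every regime, including the constant. Bounding the mean number of updates per epoch, rather than the maximum, is another natural problem.

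\appendix

\subsection{Proof of Lemma~\ref{lem_red}}

Let $R=\frac12\sum_{i\leq N}x_i^2$ be the area under the age curve in a cycle. A cycle ends at the level where it began, so it contains $N+\sum o_i$ arrivals. By optional stopping, $\E[L]=\E[N]+\E[\sum o_i]$. Since $R-L/2=\frac12\sum(x_i-1)^2+\frac12(L-N)$, we get
\begin{align*}
\E[R-L/2]=\E[\cC],\quad\E[N]\leq\E[L]\leq\E[N]+2\E[\cC].
\end{align*}
Independent repetitions of a cycle form a $(k,M)$-policy. By the renewal reward theorem, its excess age is $\E[\cC]/\E[L]\leq\E[\cC]/\E[N]$. Hence $\Delta\leq\delta$.

Conversely, every cycle satisfies $\E[R]\geq\lambda\E[L]$ with $\lambda=\frac12+\delta/(1+2\delta)$. Take any $(k,M)$-policy, follow it up to time $T$, and then finish as follows. If the battery holds more than $k$ units, send updates at once until $k$ remain. Otherwise wait until it holds $k+1$ units, and update. No continuation completes the current epoch with fewer updates, so the bound $M$ is still respected.

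The extra wait $\xi$ is at most the time needed for $k+1$ arrivals. For any $\eta>0$, the total area is at most
\begin{align*}
(1+\eta)\int_0^Ta(t)\,dt+\frac{1+1/\eta}{2}\,\xi^2.
\end{align*}
Conditioned on the event that it starts, the $j$th epoch of this modified policy is a cycle. Summing $\E[R]\geq\lambda\E[L]$ over $j$, by monotone convergence, shows that the expected total area is at least $\lambda T$. Divide by $T$, let $T\to\infty$, and then let $\eta\to0$. \mbox{$\blacksquare$}

\subsection{Proof of Lemma~\ref{lem_step}}

Let $x$ be the wait, and let $A(t)$ count the arrivals in the first $t$ time units after the last update. Put $Z=A(x)-1$ and $\sigma^2=\E[(x-1)^2]$. If $o$ units are lost, then $e'=e+Z-o$. The Lipschitz condition gives
\begin{align} \label{eq_ovf}
c+h(e')\geq\tfrac12(x-1)^2+h(e+Z).
\end{align}

The martingale $U(t)=A(t)-t$ satisfies $\E[U(x)]=0$, $\E[U(x)^2]=\E[x]$ and $\E[(U(x)-U(1))^2]=\E|x-1|\leq\sigma$. Let $Z_0=A(1)-1$. Since $Z=U(x)+(x-1)$, the Cauchy--Schwarz inequality gives
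\begin{align*}
&|\E[Z]|\leq\sigma,\qquad|\E[Z^2]-1|\leq3\sigma+2\sigma^2,\\
&\E[(Z-Z_0)^2]\leq2\sigma+2\sigma^2.
\end{align*}
Also, because $|Z|\leq2\max\{|Z_0|,|Z-Z_0|\}$,
\begin{align*}
\min\{Z^2,|Z|^3/\rho\}\leq8|Z_0|^3/\rho+4(Z-Z_0)^2.
\end{align*}
Combining these with (\ref{eq_taylor}) and (\ref{eq_ovf}), for $K\leq K_0=1/40$,
\begin{align*}
&\E[c+h(e')]-h(e)\\
&\quad\geq\frac q2+\frac{\sigma^2}2-|p|\sigma-10K(\sigma+\sigma^2)-\frac{CK}\rho\\
&\quad\geq\frac q2-\frac{(|p|+10K)^2}{2(1-20K)}-\frac{CK}\rho.
\end{align*}
The second step minimizes over $\sigma$. As $|p|\leq\sqrt K$, the fraction in the middle is at most $p^2/2+CK^{3/2}$. \mbox{$\blacksquare$}

\subsection{Proof of Lemma~\ref{lem_ret}}

Since $\eta$ is arbitrary, it is enough to prove (\ref{eq_ret}) with the factor $(1+\eta)(1+4\eta)$ in place of $1+\eta$.

\medskip\noindent{\it Step 1: Staying in a moving window.}
Ignore the battery limits for now, so that $e_i=e_{i-1}+A_i-1$. Let the window after update $i$ be $(l_i,l_i+w)$, with $l_0=l$. Its displacement $v_i=l_i-l_{i-1}$ is known at update $i-1$ and satisfies $|v_i|\leq1/b$, where $b\geq4$ will depend only on $\eta$. For the position $z=e_{i-1}-l_{i-1}$, put
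\begin{align*}
&r=\min\{z,w-z\},\qquad\omega=\pi/w,\\
&S(z)=\frac{\sin\omega z}{\omega},\qquad u=\frac{S'}{S}.
\end{align*}
Then $2r/\pi\leq S\leq r$ and $u^2=S^{-2}-\omega^2$. The sensor times update $i$ as follows.
\begin{itemize}
\item If $z<b$, it updates at the second arrival.
\item If $z>w-b$, it updates at once.
\item Otherwise it waits $1+v_i+u$, or until the $\lfloor r/2\rfloor$th arrival if that comes first.
\end{itemize}
In the first two cases, $z$ moves towards the center by an amount in $[\frac34,\frac54]$. In the third, its increment $\xi$ satisfies $|\xi|\leq r/2$. For large $w$, the position therefore always stays in $[1,w-1]$.

Write $\tilde c_i=\frac12(x_i-1-v_i)^2$. In the third case, the cutoff changes each of the following moments by $O(r^{-3})$, so that
\begin{align*}
&\E[\xi]=u+O(r^{-3}),\qquad\E[\xi^2]=1+O(1/b),\\
&\E|\xi|^3=O(1),\qquad\E[\tilde c_i]=u^2/2+O(r^{-3}),
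\end{align*}
with absolute constants. Within distance $r/2$ of $z$, the $j$th derivatives of $\log S$ and $S^{-1/2}$ are $O(r^{-j})$ and $O(r^{-j-1/2})$, for $1\leq j\leq3$. Also $(\log S)''=-S^{-2}$. With $\hat S=S(z+\xi)$, Taylor's theorem gives
\begin{align}
&\E\left[\tilde c_i-(1+\eta)\log(\hat S/S)\right] \nonumber\\
&\qquad=\left(\tfrac12+\eta\right)\omega^2-\frac{\eta/2+O(1/b)}{S^2}, \label{eq_d1}\\
&\E\left[\hat S^{-1/2}\right]-S^{-1/2}=\frac{\frac38\omega^2S^2-\frac18+O(1/b)}{S^{5/2}}. \label{eq_d2}
\end{align}
Fix $b$ so large that both $O(1/b)$ terms are at most $\min\{\eta/2,1/16\}$ in absolute value. Then (\ref{eq_d1}) is at most $(\frac12+\eta)\omega^2$. The quantity (\ref{eq_d2}) is positive only if $\omega^2S^2>1/6$, so it is at most $C\omega^{5/2}$.

In the first two cases, $\E[\tilde c_i]\leq2$. For large $w$, we also have $S<b$ and $\hat S\geq S+\frac12$. Hence $S^{-1/2}$ falls by at least $b^{-1/2}-(b+\frac12)^{-1/2}$, which we denote by $2/K_1$. Define
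\begin{align*}
\Phi(z)=(1+\eta)\log\frac w{S(z)}+K_1S(z)^{-1/2}\geq0.
\end{align*}
The expected sum of $\tilde c_i$ and the increment of $\Phi$ is at most $0$ in the first two cases. In the third it is at most $(\frac12+\eta)\omega^2+CK_1\omega^{5/2}$, which is at most $(1+4\eta)\omega^2/2$ for $w\geq C_\eta$. Summing over $n=n_1+n_2$ updates,
\begin{align} \label{eq_corr}
\E\sum_{i=1}^n\tilde c_i\leq(1+4\eta)\frac{\pi^2n}{2w^2}+(1+\eta)\log\frac w{r_0}+C_\eta.
\end{align}

\medskip\noindent{\it Step 2: Sliding the window across $k$.}
Keep the window fixed for the first $n_1$ updates. The levels stay in $[0,B-1]$, so these updates are feasible and lose no energy. If $e_{n_1}=k$, stop. Otherwise move the window at speed $w/n_2\leq1/b$, downwards if $e_{n_1}>k$ and upwards if $e_{n_1}<k$. After $n_2$ more updates it would lie entirely on the other side of $k$.

If the window moves down, the level stays at most $B-1$ and falls by at most one per update. It therefore equals $k$ within $n_2$ updates, and we stop then. If the window moves up, the level stays nonnegative, and the battery comes to hold $k+1$ units no later than the $n_2$th of these updates. We update at that instant and stop. This only shortens the last wait, which raises its cost by at most $\frac12$. In both cases, every update that is actually sent is feasible, and no energy is lost.

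Finally, $\frac12(x_i-1)^2\leq(1+\eta)\tilde c_i+\frac12(1+1/\eta)v_i^2$ and $\sum_iv_i^2\leq w^2/n_2$. Together with (\ref{eq_corr}), this gives (\ref{eq_ret}). \mbox{$\blacksquare$}

\end{document}
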